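\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathsf E}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Cs}{C_{\rm sym}}
\newcommand{\Rp}{R_{\rm PM}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Long Alignment Chains, Polynomially Small Capacity: Limits of Converse Bounds for Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the converse bounds for index coding can lie from the capacity. Alignment chains, and hence the polymatroidal bound, decide exactly whether the symmetric rate $1/2$ is achievable. We show that this breaks down immediately below $1/2$. For every $\eps>0$ and every fixed $k$, there are $\delta>0$ and infinitely many single-server problems, with $n$ messages and directed side information graphs, whose symmetric capacity is at most $n^{-\delta}$. Yet their polymatroidal bound is at least $1/2-\eps$, even after all information inequalities on $k$ variables are added to it. In the other direction, a polymatroidal bound of at least $1/2-\eps$ guarantees a capacity of at least $\frac12 n^{-12\eps}$. Thus $\eps$ cannot be zero, and $\delta$ must tend to zero with $\eps$.
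\end{abstract}

\section{Introduction}

In index coding \cite{BK}, a server broadcasts to $n$ receivers, each of which wants one message and already holds some of the others. No formula for the capacity is known. The monograph \cite{AK} surveys the subject.

Most converse results descend from the polymatroidal (PM) bound \cite{BKLlex,ABKSW}. They include the maximum acyclic induced subgraph bound \cite{BBJK}, the internal conflict bound \cite{MCJ,Jafar}, and the weighted alignment chain bounds of Liu and Sadeghi \cite{LS} (see also \cite{LS2}). At rate $1/2$ these tools lose nothing. Either an alignment chain exists and rules out this rate, or the rate is achievable \cite{MCJ,BKLlp}.

Below $1/2$, non-Shannon-type inequalities \cite{ZY} can improve the PM bound. Blasiak, Kleinberg and Lubetzky gave an example and asked how large the gap can be \cite[Section 7]{BKLlp}. Sun and Jafar \cite{SJ} lowered a symmetric rate bound from $2/5$ to $11/28$. Liu and Sadeghi \cite{LS} lowered a sum-rate bound from $19/6$ to $25/8$ with nine messages. Both corrections are below two percent. Lexicographic products \cite{BKLlex} amplify ratios between bounds, but they drive all the bounds to zero. These works leave open whether the capacity can vanish while the PM bound stays away from zero. If it can, one may also ask whether finitely many further inequalities repair the bound.

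We prove that the capacity can be \emph{polynomially small} while the PM bound is \emph{arbitrarily close to $1/2$}. This remains true after adding all information inequalities on any fixed number of variables. Our problems have one receiver per message and directed side information graphs, and the converse holds for arbitrary nonlinear codes. We also prove an achievability bound which shows that the exponent must shrink as the PM bound approaches $1/2$.

Several ingredients come from earlier work. The starting inequality combines the chains of Kinser \cite{Kinser} and Dougherty, Freiling and Zeger \cite[(25)]{DFZ} with the copy argument of \cite{ZY,MMRV}. Structures that look representable on any few sets appear in \cite{MNW}. Limits of inequalities on few variables were studied for secret sharing in \cite{MPY}. Graphs of large girth were used to amplify network coding gaps in \cite{BGS}. Other tools are credited where they are used.

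{\it Notation:} We write $[n]=\{1,\dots,n\}$, $S^c$ for a complement, and $\avg$ for a uniform average. For a set function $f$, put $f(S|T)=f(S\cup T)-f(T)$. Braces around single elements are often dropped. A polymatroid is a monotone submodular function with $f(\emptyset)=0$.

\section{System Model}

The messages $X_1,\dots,X_n$ are independent, and $X_i$ is uniform on $\{0,1\}^{u_i}$. Receiver $i$ wants $X_i$ and knows $X_{A_i}$, where $i\notin A_i$. Its interfering set is $B_i=(A_i\cup\{i\})^c$. We specify problems by the sets $B_i$.

A code maps the messages to a word $Y\in\{0,1\}^r$, and receiver $i$ estimates $X_i$ from $(Y,X_{A_i})$. A rate $R$ is achievable if there are codes with $u_i\ge Rr$ for all $i$ and arbitrarily small error probability. The symmetric capacity $\Cs$ is the supremum of such rates.

\section{Preliminaries}

The PM bound $\Rp$ is the largest $R$ for which some polymatroid $g$ on $[n]$ has $g([n])\le1$ and $g(i|B)=R$ for all $i$ and all $B\subseteq B_i$.

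Two messages are adjacent in the \emph{alignment graph} if some $B_j$ contains both. An \emph{alignment chain} is a path in this graph from a message $i$ to a member of $B_i$. Let $\Delta$ be the least length of such a path, with $\Delta=\infty$ if there is none.

\begin{proposition}[\cite{MCJ,Jafar}]\label{p:chain}
If $\Delta<\infty$, then $\Rp\le\Delta/(2\Delta+1)$.
\end{proposition}

A derivation from the polymatroid axioms is in \cite[Appendix A]{LS}. We next allow non-Shannon-type inequalities.

\begin{definition}[$k$-Variable Bound]
For $k\ge3$, let $R^{(k)}$ be the supremum of all $R$ for which there is a function $H$ on the subsets of $\{Y,X_1,\dots,X_n\}$ such that:
\begin{enumerate}
\item $H(X_S)=R|S|$ for all $S$, and $H(Y)\le1$;
\item $H(Y|X_{[n]})=0$, and $H(X_i|Y,X_{A_i})=0$ for all $i$;
\item $H$ obeys every linear inequality that holds for the entropies of $k$ random variables, with arbitrary subsets substituted for those variables.
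\end{enumerate}
\end{definition}

We have $\Cs\le R^{(k)}\le\Rp$. Every finite list of information inequalities is covered by some $k$. The Zhang--Yeung inequality is covered by $k=4$.

\section{Main Results}

\subsection{A Polynomial Gap Next to Half Rate}

\begin{theorem}\label{t:main}
For every $0<\eps<1/2$ and $k\ge3$ there is $\delta>0$ such that, for infinitely many $n$, some $n$-message problem has
\[
\Rp\ge R^{(k)}\ge\tfrac12-\eps\qquad\text{and}\qquad \Cs\le n^{-\delta}.
\]
\end{theorem}

In the language of \cite{BKLlp}, the Shannon lower bound on the broadcast rate can be arbitrarily close to $2$ while the broadcast rate grows polynomially. In particular, the broadcast rate is not bounded by any function of that lower bound. By Proposition~\ref{p:chain}, all alignment chains in these problems have length at least $1/(4\eps)-1/2$.

The proof uses two kinds of set functions. The first describes real codes. The second describes objects that look like linear codes on any few sets. Fix $m\ge2$, and let $\F$ be the algebraic closure of $\F_2$.

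\begin{definition}[Channel Function]
A \emph{channel function} on a finite set $V$ has the form $\psi(S)=I(X_S;Y|X_{S^c})$. Here all variables take finitely many values, the $X_a$, $a\in V$, are independent, and $Y$ is arbitrary.
\end{definition}

\begin{definition}[$m$-Linear Function]
A set function is \emph{linear} if a positive integer multiple of it equals $S\mapsto\dim\sum_{a\in S}W_a$, for finite-dimensional subspaces $W_a$ over $\F$. A set function $f$ is \emph{$m$-linear} if, for any sets $S_1,\dots,S_m$, some linear $f'$ satisfies $f'\ge f$ everywhere and $f'(S_j)=f(S_j)$ for all $j$. We call $f'$ a majorant tight at these sets.
\end{definition}

An $m$-linear function is a polymatroid. To check either axiom for $S$ and $T$, use a majorant tight at $S$ and $T$.

\begin{definition}[Gadget]\label{d:gadget}
Let $c,\theta>0$ be rational. A problem with message set $V$ and interfering sets $B_a$ is a \emph{$(c,\theta)$-gadget} if:
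\begin{enumerate}
\item some $m$-linear $\rho$ has $\rho(V)\le c$ and $\rho(a|B_a)\ge1$ for all $a$;
\item every channel function $\psi$ on $V$ satisfies
\begin{equation}\label{e:gadget}
\avg_{a\in V}\psi(a|B_a)\le\theta\,\psi(V).
\end{equation}
\end{enumerate}
\end{definition}

\begin{proposition}\label{p:meaning}
If $m\ge2^k$, every $(c,\theta)$-gadget has $R^{(k)}\ge1/c$ and $\Cs\le\theta$.
\end{proposition}

We build gadgets in three stages, each valid for every fixed $m$. The first gives a large ratio. The second moves it next to half rate. The third makes $\theta$ polynomially small in the number of messages.

\begin{proposition}\label{p:seed}
There are $(c,\theta)$-gadgets with $c\theta$ arbitrarily small.
\end{proposition}

\begin{proposition}\label{p:half}
For all rational $c>2$ and $\theta>0$, there is a $(c,\theta)$-gadget.
\end{proposition}

\begin{proposition}\label{p:poly}
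For every rational $c>2$ there is $\Gamma>1$ such that, for infinitely many integers $M$, there is a $(c,2^{-M})$-gadget with at most $\Gamma^M$ messages.
\end{proposition}

These four propositions are proved in Appendices~\ref{a:tools}--\ref{a:poly}.

\begin{IEEEproof}[Proof of Theorem \ref{t:main}]
Take $m=2^k$ and a rational $c>2$ with $1/c\ge1/2-\eps$. The gadgets of Proposition~\ref{p:poly} have $R^{(k)}\ge1/c$ and $\Cs\le2^{-M}\le n^{-\delta}$, where $\delta=1/\log_2\Gamma$. Their sizes are unbounded because $\Cs\ge1/n$.
\end{IEEEproof}

\subsection{What Long Alignment Chains Guarantee}

\begin{theorem}\label{t:ach}
Every $n$-message problem has $\Cs\ge\frac12n^{-2/\Delta}$. Consequently, if $\Rp\ge\frac12-\eps$ with $\eps\ge0$, then $\Cs\ge\frac12n^{-12\eps}$.
\end{theorem}

\begin{IEEEproof}
The case $\Delta=\infty$ is the known half-rate result, so let $\Delta<\infty$. We use the random partition of \cite{CKR,MN}. Let $N_r(i)$ be the ball of radius $r$ about $i$ in the alignment graph, and let $s=\lceil\Delta/2\rceil$. Choose $r\in[s]$ and an ordering of the messages, uniformly and independently. Let $u(i)$ be the first member of $N_r(i)$, and keep $i$ if $u(i)\in N_{r-1}(i)$. By the inequality of arithmetic and geometric means, $i$ is kept with probability
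\[
\avg_{r\in[s]}\frac{|N_{r-1}(i)|}{|N_r(i)|}\ge n^{-1/s}\ge n^{-2/\Delta}.
\]

Adjacent kept messages have the same value of $u$. Kept messages with the same value are at distance at most $2s-2<\Delta$. Hence the kept interferers of a kept message $i$ share one value, different from $u(i)$. Assign distinct directions in $\F_q^2$ to the values of $u$, with $q$ a large power of two. Send the sum of the kept messages along their directions. This serves all kept messages at rate $1/2$, and time sharing proves the first claim.

If $\Rp\ge1/2-\eps$, Proposition~\ref{p:chain} gives $\eps\ge1/(4\Delta+2)\ge1/(6\Delta)$. This proves the second claim.
\end{IEEEproof}

So the exponent in Theorem~\ref{t:main} is at most $12\eps$. Our $\delta$ is far smaller, and we do not determine its best dependence on $\eps$ and $k$. We also leave open the case of undirected side information graphs.

\appendices

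\section{Proof of Proposition \ref{p:meaning}}\label{a:tools}

We first collect the operations used in all four proofs.

\begin{lemma}\label{l:channel}
Every channel function $\psi$ is a polymatroid. If the sets $U_a$ are pairwise disjoint and $W$ is any set, then $S\mapsto\psi(\bigcup_{a\in S}U_a|W)$ is a channel function.
\end{lemma}

\begin{IEEEproof}
For $U$ disjoint from $W$, the chain rule and independence give $\psi(U|W)=I(X_U;Y,X_{(U\cup W)^c})$. This is nonnegative and does not increase with $W$. For the second claim, take the inputs $X_{U_a\setminus W}$. As output, take $Y$ together with all inputs outside $W\cup\bigcup_aU_a$.
\end{IEEEproof}

Positive rational combinations preserve linearity and $m$-linearity. So do pullbacks $S\mapsto f(\bigcup_{a\in S}U_a)$, where the $U_a$ may overlap. In particular, a \emph{coverage function}, which gives the total rational weight of the atoms covered by a set of elements, is linear. The next lemma gathers standard generic constructions (compare \cite{Lovasz}).

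\begin{lemma}\label{l:linear}
\begin{enumerate}
\item[(a)] Let $r$ be linear on a disjoint union $E\cup P$, and let $w$ be a nonnegative rational weight on $P$. For $S\subseteq E$, put $f(S)=\min_{T\subseteq P}[r(S\cup T)-w(T)]$. If $f(\emptyset)=0$, then $f$ is linear.
\item[(b)] If $f$ on $V$ and $f_a$ on disjoint sets $V_a$ are all linear, or all $m$-linear, then so is
\[
S\mapsto\min_{T\subseteq V}\Big[f(T)+\sum_{a\notin T}f_a(S\cap V_a)\Big].
\]
\item[(c)] Let $r$ be linear with value $N$ on every singleton, and let $0<M\le N$ be rational. Then the function equal to $M+\min\{M,r(S)-N\}$ on nonempty sets, and to $0$ on $\emptyset$, is linear.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In (a) and (c), scale so that all numbers are integers and $r$ is represented by subspaces $W_x$. Write $W_S$ for their sum over $S$. Since $\F$ is infinite, finitely many genericity conditions can be met together.

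(a) Let $G$ be spanned by $w(p)$ generic vectors from each $W_p$. Adding a generic vector of $W_p$ to a subspace $U$ gives dimension $\min\{\dim U+1,\dim(U+W_p)\}$. Induction on the number of vectors yields Rado's formula
\[
\dim(W_S+G)=\min_{T\subseteq P}[r(S\cup T)+w(P\setminus T)].
\]
The right side is $f(S)+w(P)$. Since $f(\emptyset)=0$, the function $f$ is the rank function modulo $G$.

(b) In the linear case, apply (a) with $P=V$ and $w(a)=f_a(V_a)$. Take for $r(S\cup T)$ the sum of $f(T)$, of $f_a(V_a)$ over $a\in T$, and of $f_a(S\cap V_a)$ over $a\notin T$. In the $m$-linear case, fix a minimizer $T_j$ for each $S_j$. Replace $f$ and $f_a$ by majorants tight at the sets $T_j$ and $S_j\cap V_a$, respectively.

(c) Choose a common complement $C$ of the $W_x$. Each $W_x$ is then the graph of a linear map $L_x:\F^N\to C$. For $x_0\in S$,
\[
r(S)-N=\dim\sum_{x\in S}(L_x-L_{x_0})\F^N.
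\]
Restrict all maps to the span of $M$ generic vectors. Each new vector enlarges the corresponding sum until the full sum is reached. Its dimension therefore lies between $\min\{M,r(S)-N\}$ and $r(S)-N$. Now compose with a generic map $C\to\F^M$. The graphs of the resulting maps have the required ranks.
\end{IEEEproof}

Part (b) covers truncation at a rational constant. It also covers
\[
f^\flat(S)=\min_{T\subseteq S}[f(T)+|S\setminus T|].
\]
Let $\rho$ be as in Definition~\ref{d:gadget}. Then $\rho(a|T)\ge1$ for all $T\subseteq B_a$, which gives $\rho^\flat(a|B_a)=1$. Replacing $\rho$ by $\rho^\flat$, we assume whenever we use a gadget that
\begin{equation}\label{e:normal}
\rho(a)=\rho(a|B_a)=1.
\end{equation}

\begin{IEEEproof}[Proof of Proposition \ref{p:meaning}]
The channel function of a code has $\psi(V)\le r$. By Fano's inequality,
\[
\psi(a|B_a)=I(X_a;Y|X_{A_a})\ge(1-P_e)u_a-h_2(P_e),
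\]
where $P_e$ is the error probability and $h_2$ is the binary entropy. Thus \eqref{e:gadget} gives $\Cs\le\theta$.

Next define $H(X_S)=|S|/c$ and $H(Y,X_S)=(|S|+\rho(S^c))/c$. By \eqref{e:normal}, the first two conditions for $R^{(k)}$ hold with $R=1/c$. The unions of $k$ given subsets of variables involve at most $2^k$ values of $\rho$. Take a majorant $\rho'$ tight there. Since $\rho^\flat=\rho$, we may replace $\rho'$ by $(\rho')^\flat$.

Some multiple $t\rho'$ is now represented over a finite field $\F_q$ by subspaces $W_a$ of dimension at most $t$. Let the $X_a$ be independent and uniform on $\F_q^t$. Map $X_a$ linearly onto $W_a$, and let $Y$ be the sum of the images. On the unions under consideration, the entropies of these variables equal $(ct\log q)H$. So the third condition holds.
\end{IEEEproof}

\section{Proof of Proposition \ref{p:seed}}\label{a:seed}

Put $q=m+4$ and $E=\{A,Z,C_0,\dots,C_q\}$.

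\begin{lemma}\label{l:ineq}
Any random variables indexed by $E$ satisfy
\begin{align}
I(Z;A,C_0)\le{}&qI(Z;C_0|A)+2I(Z;A|C_0)\nonumber\\
&+I(C_0;C_q)+\sum_{i=1}^qI(A;C_{i-1}|C_i).\label{e:ineq}
\end{align}
\end{lemma}

\begin{IEEEproof}
The variable $Z$ occurs only with $A$ and $C_0$. We may therefore assume that, given $(A,C_0)$, it is independent of the rest. For a subtuple $F$ of $W=(A,C_0,\dots,C_q)$, put $e(F)=I(Z;W|F)$. This is nonnegative and does not increase with $F$. Hence
\begin{align*}
I(F_1;F_2|F_3)&\ge I(Z;F_1|F_3)-I(Z;F_1|F_2,F_3)\\
&\ge e(F_3)-e(F_1)-e(F_2).
\end{align*}
Sum this over the triples $(A,C_{i-1},C_i)$, $i\in[q]$, and $(C_0,C_q,\emptyset)$. Finally, use $e(\emptyset)=I(Z;A,C_0)$, $e(A)=I(Z;C_0|A)$ and $e(C_0)=I(Z;A|C_0)$.
\end{IEEEproof}

\begin{lemma}\label{l:violate}
There are an integer-valued $m$-linear $g$ on $E$ and integers $\gamma_S$ such that $\sum_S\gamma_Sg(S)<0$, while $\sum_S\gamma_S\psi(S)\ge0$ for all channel functions $\psi$.
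\end{lemma}

\begin{IEEEproof}
In $\F^6$, take
\begin{align*}
C_0&=\langle e_1,e_2,e_3\rangle,&C_q&=\langle e_4,e_5,e_6\rangle,\\
A&=\langle e_1,e_4\rangle,&Z&=\langle e_1,e_5,e_6\rangle.
\end{align*}
Fix $t$ with $2\le t\le q-2$. Choose linear functionals $\xi_1,\dots,\xi_q$ generically, subject to the following conditions. The functional $\xi_1$ vanishes on $C_0$, and $\xi_q$ vanishes on $C_q$. Every other $\xi_i$ vanishes on $e_1$ if $i\le t$, and on $e_4$ if $i>t$. Any four of them are independent. Define the \emph{inner} spaces $C_i=\ker\xi_i\cap\ker\xi_{i+1}$ for $0<i<q$. Let $p_t$ be the resulting rank function.

We examine how $p_t(S)$ depends on $t$. Let $U$ be the sum of the members of $S$ that are not inner. Then $U=0$, $U=A$, or $\dim U\ge3$.
\begin{itemize}
\item If $S$ has no inner space, its rank is $\dim U$. If it has two nonconsecutive inner spaces, its rank is $6$.
\item If its inner spaces are $C_i,C_{i+1}$, they span $\ker\xi_{i+1}$. The rank is $5$ if $U=0$, and $6$ otherwise.
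\item If its only inner space is $C_i$, the rank is $4$ plus the rank of $(\xi_i,\xi_{i+1})$ on $U$. For $i=1$ and $i=q-1$, this does not depend on $t$. For other $i$, it is $6$ when $\dim U\ge3$. When $U=A$, it is $5$ for $i\ne t$ and $6$ for $i=t$.
\end{itemize}
Thus $p=\min_tp_t$ differs from $p_t$ only at $\{A,C_t\}$, and $p(A,C_i)=5$ for every inner $C_i$.

Evaluate \eqref{e:ineq} with $p$ in place of entropy. The left side is $3+4-6=1$. The first three terms on the right are zero. The summands are $5+5-6-4=0$ for $i<q$, and $4+5-6-3=0$ for $i=q$. So $p$ violates \eqref{e:ineq}.

Define the dual function $g(S)=\sum_{e\in S}p(e)-6+p(S^c)$, and define $g_t$ from $p_t$ in the same way. If $W_e$ are the subspaces above, then $g_t$ is represented by the images of the dual spaces $W_e^*$ in $(\bigoplus_eW_e^*)/(\F^6)^*$. Each $g_t$ exceeds $g$ at just one set, these sets are distinct, and there are $m+1$ choices of $t$. Hence $g$ is $m$-linear.

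For a channel function,
\[
H(X_S|Y)=\sum_{e\in S}H(X_e)-\psi(E)+\psi(S^c).
\]
Apply \eqref{e:ineq} conditionally on $Y$ and substitute this formula. The constant and modular terms cancel in each mutual information, leaving an inequality $\sum_S\gamma_S\psi(S)\ge0$. Likewise, $p(S)$ differs from $g(S^c)$ by constant and modular terms. So $g$ violates this inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{p:seed}]
We first find a gadget with $c\theta<1$. In each term with $\gamma_S>0$, write $\psi(S)=\psi(E)-\psi(E|S)$. Then expand by the chain rule. The inequality becomes
\begin{equation}\label{e:seed}
\sum_j\psi(a_j|T_j)\le\Lambda\psi(E),
\end{equation}
where $a_j\in E\setminus T_j$, $\Lambda>0$, and terms may repeat. The function $g$ violates it.

Let $V$ consist of the pairs $(j,l)$ with $1\le l\le g(a_j|T_j)$, so that $|V|>\Lambda g(E)$. Put $\pi(j,l)=a_j$ and
\[
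B_{(j,l)}=\pi^{-1}(T_j)\cup\{(j,l'):l'<l\}.
\]
For a channel function $\psi$ on $V$, the sum of $\psi((j,l)|B_{(j,l)})$ over $l$ is at most $\psi(\pi^{-1}(a_j)|\pi^{-1}(T_j))$. Lemma~\ref{l:channel} and \eqref{e:seed} give \eqref{e:gadget} with $\theta=\Lambda/|V|$.

Take $\rho=(g\circ\pi)^\flat$, so that $\rho(V)\le g(E)$. Let $a=(j,l)$, and let $T$ attain the minimum for $B_a\cup\{a\}$. If $a\notin T$, the value is at least $\rho(B_a)+1$. If $a\in T$, put $T'=T\cap\pi^{-1}(T_j)$. Then $g(\pi T)\ge g(\pi T')+l$ and $|B_a\setminus T'|\le|B_a\setminus T|+l-1$. Again the value is at least $\rho(B_a)+1$. So we have a gadget with $c=g(E)$ and $c\theta<1$.

It remains to multiply gadgets. Given a $(c,\theta)$-gadget and a $(c',\theta')$-gadget, form their lexicographic product \cite{BKLlex} on $V\times V'$:
\[
B_{(a,a')}=(B_a\times V')\cup(\{a\}\times B'_{a'}).
\]
Two applications of Lemma~\ref{l:channel} give
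\begin{align*}
\avg_{a,a'}\psi((a,a')|B_{(a,a')})&\le\theta'\avg_a\psi(\{a\}\times V'|B_a\times V')\\
&\le\theta\theta'\psi(V\times V').
\end{align*}
Write $S_b$ for the fiber of $S$ over $b\in V$. The function
\[
\rho''(S)=\min_{T\subseteq V}\Big[c'\rho(T)+\sum_{b\notin T}\rho'(S_b)\Big]
\]
is $m$-linear and at most $cc'$. For $B_{(a,a')}\cup\{(a,a')\}$, there is a minimizer $T\subseteq B_a\cup\{a\}$. If $a\notin T$, removing $(a,a')$ lowers the value by at least $1$. If $a\in T$, remove $a$ from $T$ as well. This lowers the value by at least $c'-\rho'(B'_{a'})\ge1$. Thus the product is a $(cc',\theta\theta')$-gadget, and powers of the first gadget prove the proposition.
\end{IEEEproof}

\section{Proof of Proposition \ref{p:half}}\label{a:half}

We need a way to glue $m$-linear functions along a graph of large girth. Recall that a lift of a graph replaces each node by copies and each edge by a perfect matching. Every connected component of a lift has the local structure of the original graph.

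\begin{lemma}\label{l:lift}
For every $D$ there is $K$ such that, for all integers $\ell\ge1$, every finite loopless multigraph of maximum degree at most $D$ has a lift of girth greater than $\ell$ with at most $K^\ell$ copies of each node.
\end{lemma}

\begin{IEEEproof}
We follow Margulis \cite{Margulis}. Orient the edges and color them properly with $2D$ colors. Assign to the colors free generators of a free subgroup of $SL_2(\mathbb Z)$. Words of length at most $\ell$ have entries bounded by $K_0^\ell$, for an integer $K_0$ depending only on $D$. So nonempty reduced words of such length remain nontrivial modulo $p=3K_0^\ell$. Index the copies by $SL_2(\mathbb Z/p\mathbb Z)$, and let each edge act by multiplication by its generator. A cycle in the lift spells a reduced word equal to the identity, so it is longer than $\ell$.
\end{IEEEproof}

\begin{lemma}\label{l:diam}
For every finite tree there is an integer $N\ge0$ such that the function equal to $N+\diam S$ on nonempty sets of nodes, and to $0$ on $\emptyset$, is linear.
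\end{lemma}

\begin{IEEEproof}
We use the following facts from \cite[Chapter II, \S1]{Serre}. The homothety classes of $\F[[t]]$-lattices in $\F((t))^2$ form a tree, which here has infinite degree. Given a lattice $L$ and a class $\kappa$, the smallest lattice $L'\supseteq L$ in $\kappa$ has $\dim_\F L'/L$ equal to the distance from $\kappa$ to the class of $L$.

Subdivide each edge of the given tree once, and embed the result in the lattice tree. The original nodes $v$ are at even distances from each other, so they have representatives $L_v$ of equal volume. The sum of the $L_v$, $v\in S$, is the smallest lattice containing them all. Its dimension over any one of them is therefore $\min_\kappa\max_{v\in S}\operatorname{dist}(\kappa,v)$. This is the diameter of $S$ in the original tree. Finally, reduce modulo the intersection of all the $L_v$.
\end{IEEEproof}

\begin{definition}[Glued System]
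A \emph{glued system of rank $M$} is a finite connected graph with the following data. Each node has a set of \emph{points}, possibly empty. Each edge has a set of \emph{ports}, with nonnegative rational weights $w$. Let $E_v$ consist of the points of $v$ and the ports of its edges. Each node has an $m$-linear function $r_v$ on $E_v$, which is linear if $v$ has points. We require:
\begin{enumerate}
\item $r_v(x)=M$ for each point $x$ of $v$;
\item $r_v(T)=w(T)$ if $T$ consists of ports of one edge at $v$.
\end{enumerate}
\end{definition}

Start from a set $U\subseteq E_v$. Repeatedly add to the current set $W$ an element $y\in E_u$, for any node $u$, such that $r_u(y|W\cap E_u)=0$. If this reaches all of $S$ while staying in the ball of radius $s$ about $v$, we say that $U$ \emph{generates $S$ within radius $s$}.

\begin{lemma}[Gluing]\label{l:glue}
Let $\tau>0$ be rational, and let a glued system of rank $M$ have girth greater than $2m\lceil M/\tau\rceil$. There is a function $h$ from nonempty sets of points to $[0,M]$ with these properties.
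\begin{enumerate}
\item[(a)] The function $M+h$, extended by $0$ at $\emptyset$, is $m$-linear. Its majorants can be chosen with value $M$ on every point.
\item[(b)] If $S$ lies in one node $v$, then $h(S)=\min\{M,r_v(S)-M\}$.
\item[(c)] If $U\subseteq E_v$ generates $S$ within radius $s\ge1$, and the girth exceeds $2s+1$, then $h(S)\le r_v(U)-M+2\tau s$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
On subtrees we use the formula for a matroid amalgam \cite{Oxley}. For a subtree $\Tc$ and a set $W$ of its points and ports, put
\[
\kappa_\Tc(W)=\sum_{v\in\Tc}r_v(W\cap E_v)-w(W),
\]
where points have weight zero. For a set $S$ of points of $\Tc$, let $F_\Tc(S)$ be the minimum of $\kappa_\Tc(S\cup T)$ over sets $T$ of ports of $\Tc$.

Deleting a leaf that contains no point of $S$ does not change $F_\Tc(S)$. Indeed, the term of the leaf cancels the weights of its ports, and dropping these ports cannot increase the term of its neighbor. Hence $F_\Tc(\emptyset)=0$, and $F_\Tc(S)=r_v(S)$ if $S$ lies in $v$. By monotonicity, $F_\Tc(S)\ge M$ for nonempty $S$. Define
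\[
h(S)=\min\Big\{M,\ \min_\Tc\,[F_\Tc(S)-M+\tau\diam\Tc]\Big\},
\]
where $\Tc$ ranges over subtrees containing $S$. This gives (b).

For (c), let $\Tc$ be the ball of radius $s$ about $v$, which is a tree. We have $\kappa_\Tc(U)=r_v(U)$. Adding a generated point does not change $\kappa_\Tc$. Adding a generated port $y$ leaves the term of one endpoint unchanged and raises the other by at most $w(y)$. So $\kappa_\Tc$ never increases, and $F_\Tc(S)\le r_v(U)$.

For (a), fix nonempty $S_1,\dots,S_m$ and put $\ell=\lceil M/\tau\rceil$. For each $j$ with $h(S_j)<M$, choose an optimal subtree $\Tc_j$. Its diameter is less than $\ell$. Suppose the union of these trees has a cycle, and take a shortest one. It has more than $2m\ell$ nodes, so one $\Tc_j$ contains more than $2\ell$ of them. Two of these are at distance at least $\ell$ along the cycle. A shortest cycle preserves distances, so this contradicts $\diam\Tc_j<\ell$. Hence the union extends to a spanning tree $\Tc^*$.

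Fix a minimizing port set $T_j$ for each $F_{\Tc^*}(S_j)$. At each node without points, replace $r_v$ by a majorant tight at the sets $T_j\cap E_v$. The same minimum formula gives a function $F'\ge F_{\Tc^*}$. Equality holds at each $S_j$, at each single point, and at $\emptyset$. By Lemma~\ref{l:linear}(a), $F'$ is linear. Lemmas~\ref{l:diam} and \ref{l:linear}(c) now show that
\[
M+\min\{M,\ F'(S)-M+\tau\diam_{\Tc^*}S\}
\]
is linear. It is at least $M+h(S)$, as one sees from the smallest subtree of $\Tc^*$ containing $S$. It is tight at each $S_j$, because either $h(S_j)=M$ or $\Tc_j\subseteq\Tc^*$. Its value on every point is $M$.
\end{IEEEproof}

The next lemma produces pairs of points that are far apart according to $h$. For real codes, however, their average distance is controlled by sets whose total cost under $h$ is small.

\begin{lemma}\label{l:cubes}
For every $\eta>0$ there are a finite set $P$, an integer $M$, a function $h$ as in Lemma~\ref{l:glue}(a), and a nonempty family of ordered \emph{far pairs} $(x,y)$ with $h(\{x,y\})=M$, such that the following holds. There are finitely many sets $S_l\subseteq P$, points $x_l\in S_l$ and rational $\alpha_l\ge0$ with
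\begin{equation}\label{e:cost}
\sum_l\alpha_l\ge1,\qquad\sum_l\alpha_lh(S_l)\le\eta M,
\end{equation}
such that every channel function $\phi$ on $P$ satisfies
\begin{equation}\label{e:far}
\avg_{(x,y)\ \rm far}\phi(y|x)\le\sum_l\alpha_l\phi(S_l|x_l).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take a $(c,\theta)$-gadget on $V$ with $c\theta\le\eta/5$. Choose integers $L\ge\max\{2,5c/\eta\}$ and $J\ge5L/\eta$, and put $M=2^JL$. The \emph{scales} are $s=1,2,4,\dots,2^{J-1}$. A \emph{star} $\sigma$ of scale $s$ consists of a center $o\in\{0,1\}^M$ and disjoint $s$-element sets $I_1,\dots,I_L\subseteq[M]$. Its $t$-th \emph{tip} $y_t$ is obtained from $o$ by flipping the coordinates in $I_t$.

\emph{The system.} Begin with one cube node, and one gadget node for each pair $(\sigma,t)$. Join them by edges labeled $(\sigma,t,a)$, one for each $a\in V$. Pass to a connected component of a lift of girth greater than $8mM$. Give each cube node its own copy of $\{0,1\}^M$ as points, and let $P$ be the set of all points. The far pairs are the antipodal pairs within a cube.

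An edge $(\sigma,t,a)$ of scale $s$ has three ports: a base port of weight $M$, a signal port of weight $s$, and an interference port of weight $s\rho(B_a)$.

At a cube, use the following coverage function. There are atoms $(i,b)\in[M]\times\{0,1\}$ of weight $1$, and atoms $(\sigma,a)$ of weight $s\rho(B_a)$. A point $x$ covers all $(i,x_i)$. On edge $(\sigma,t,a)$, the base port covers the atoms of $o$. The signal port covers $(i,1-o_i)$ for $i\in I_t$. The interference port covers $(\sigma,a)$.

At a gadget node, a set of ports has rank $s\rho(U)$, plus $M$ if it contains a base port. Here $U$ is the union of $\{a\}$ for each signal port and $B_a$ for each interference port in the set. By \eqref{e:normal}, this is a glued system. Apply Lemma~\ref{l:glue} with $\tau=1/4$. On a pair in one cube, $h$ is the Hamming distance.

A gadget node $\gamma$ of type $(\sigma,t)$ has one neighboring cube for each $a\in V$. Let $O_\gamma$ consist of the centers of $\sigma$ in these cubes. For $U\subseteq V$, let $Y_\gamma(U)$ consist of the $t$-th tips in the cubes indexed by $U$. Put $K_\gamma=O_\gamma\cup Y_\gamma(V)$. Given a cube $Q$, a star $\sigma$ and $a\in V$, let $\gamma_t$ be the neighbor of $Q$ along $(\sigma,t,a)$. Put
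\[
W_{Q,\sigma,a}=\bigcup_{t\in[L]}\big(O_{\gamma_t}\cup Y_{\gamma_t}(B_a)\big).
\]
The ports at $\gamma$ generate $K_\gamma$ within radius $1$. The base and interference ports of the edge $(\sigma,1,a)$ at $Q$ generate $W_{Q,\sigma,a}$ within radius $2$. Since $c\ge1$,
\begin{equation}\label{e:small}
h(K_\gamma),\ h(W_{Q,\sigma,a})\le sc+1\le2sc.
\end{equation}

\emph{The inequality.} We use an approximate midpoint argument of the kind familiar from metric embeddings \cite{BL}. Let $\lambda(d)$ be the average of $\phi(y|x)$ over ordered pairs at distance $d$ in a common cube. Every polymatroid satisfies
\begin{equation}\label{e:mid}
0\le\phi(z|x,y)\le\phi(z|x)+\phi(y|z)-\phi(y|x).
\end{equation}
In particular, the triangle inequality holds. Hence $\lambda(M)/M\le\lambda(d)/d$ whenever $d$ divides $M$.

Fix a scale $s$, and choose $Q$, $\sigma$ of scale $s$, and $a$ uniformly. Let $z_{ij}\in Q$ be the center $o$ with $I_i\cup\dots\cup I_j$ flipped, so that $z_{tt}=y_t$. For $i<j$, \eqref{e:mid} gives
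\[
\E\,\phi(z_{ij}|z_{i+1,j},z_{i,j-1})\le2\lambda(s)-\lambda(2s).
\]
Adding these points in order of increasing $j-i$, we obtain
\begin{equation}\label{e:star}
\lambda(Ls)\le\E\,\phi(y_1,\dots,y_L|o)+\tbinom L2\big(2\lambda(s)-\lambda(2s)\big).
\end{equation}
With $W=W_{Q,\sigma,a}$, submodularity gives
\[
\phi(y_1,\dots,y_L|o)\le\phi(W|o)+\sum_t\phi(y_t|O_{\gamma_t}\cup Y_{\gamma_t}(B_a)).
\]
If $t$ is also uniform, then $(\gamma_t,a)$ is uniform among all pairs of a gadget node of scale $s$ and an element of $V$. Apply \eqref{e:gadget} to the channel function $U\mapsto\phi(Y_\gamma(U)|O_\gamma)$. The expectation of the last sum is then at most $L\theta\,\E\,\phi(K_\gamma|o_\gamma)$, where $o_\gamma$ is any fixed member of $O_\gamma$. Dividing \eqref{e:star} by $Ls$ yields
\begin{align*}
\frac{\lambda(M)}M\le{}&\frac{\E\,\phi(W|o)}{Ls}+\frac{\theta\,\E\,\phi(K_\gamma|o_\gamma)}s\\
&+(L-1)\Big(\frac{\lambda(s)}s-\frac{\lambda(2s)}{2s}\Big).
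\end{align*}

Average over the $J$ scales. The last term telescopes to at most $(L/J)\lambda(1)$. After multiplication by $M$, the result has the form \eqref{e:far}, with $\sum_l\alpha_l\ge ML/J\ge1$. By \eqref{e:small},
\[
\sum_l\alpha_lh(S_l)\le M\big(2c/L+2c\theta+L/J\big)\le\eta M.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{p:half}]
We may assume $\theta\le1$. Put $\eps=1-2/c$, and apply Lemma~\ref{l:cubes} with $\eta=\eps\theta/6$. Let $\alpha=\sum_l\alpha_l$ and $N=\lceil2\alpha/\theta\rceil\le3\alpha/\theta$.

Independently draw a uniform $i\in[N]$, a uniform far pair $(x,y)$, and $N$ pairs $(x^j,S^j)$. Each of the latter equals $(x_l,S_l)$ with probability $\alpha_l/\alpha$. All probabilities are rational, so we can use a finite uniform sample space. To each outcome $\omega$ attach a point and a box in $P^N$:
\begin{align*}
z_\omega&=(x^1,\dots,x^{i-1},y,x^{i+1},\dots,x^N),\\
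D_\omega&=S^1\times\dots\times S^{i-1}\times\{(x,x^{i+1},\dots,x^N)\}.
\end{align*}
Let $V$ be the set of outcomes with $\sum_jh(S^j)\le\eps M$. By \eqref{e:cost}, this sum has mean at most $N\eta M/\alpha\le\eps M/2$. So $V$ contains at least half of all outcomes. Our problem has message set $V$ and
\[
B_\omega=\{\omega'\in V:z_{\omega'}\in D_\omega\}.
\]

For nonempty $U\subseteq P^N$ with projections $U_j$, put
\[
f(U)=M+\min\Big\{M,\sum_jh(U_j)\Big\}.
\]
This is $m$-linear: add the majorants from Lemma~\ref{l:glue}(a) over the coordinates, and apply Lemma~\ref{l:linear}(c). For $\omega\in V$, we have $f(D_\omega)\le(1+\eps)M$ and $f(D_\omega\cup\{z_\omega\})=2M$. Pull $f$ back along $\omega\mapsto z_\omega$, and divide by $(1-\eps)M$. This gives the first condition of Definition~\ref{d:gadget}, since $2/(1-\eps)=c$.

Let $\psi$ be a channel function on $V$, and put $G(U)=\psi(\{\omega\in V:z_\omega\in U\})$. For $0\le i\le N$, let
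\[
G_i=\E\,G\big(S^1\times\dots\times S^i\times\{(x^{i+1},\dots,x^N)\}\big).
\]
When all factors but the $i$-th are fixed, $G$ is a channel function of that factor by Lemma~\ref{l:channel}. Since $x^j\in S^j$, inequality \eqref{e:far} gives
\[
\E\big[G(z_\omega|D_\omega)\,\big|\,i\big]\le\alpha(G_i-G_{i-1}).
\]
Summing over $i$ yields $\E\,G(z_\omega|D_\omega)\le(\alpha/N)\psi(V)$. For $\omega\in V$ we have $\psi(\omega|B_\omega)\le G(z_\omega|D_\omega)$. Therefore
\[
\avg_{\omega\in V}\psi(\omega|B_\omega)\le(2\alpha/N)\psi(V)\le\theta\psi(V).
\]
\end{IEEEproof}

\section{Proof of Proposition \ref{p:poly}}\label{a:poly}

The idea is to pass each message through many layers of one fixed gadget. At each layer the converse splits into two branches, one of which is discounted by $\theta$. A receiver's interference is collected from the branches with few discounts, and the other branches have exponentially small total weight. In the $m$-linear solution, all this interference lies in one flat whose rank is barely larger than that of a message.

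Choose $\eps\le1/20$ such that $1/\eps$ is an integer and $2/(1-10\eps)\le c$. By Proposition~\ref{p:half}, fix a $(2+\eps,\theta)$-gadget on $V$ with $\theta=8^{-1/\eps}$. Let $M$ be any positive multiple of $1/\eps$, and put $N=(1+3\eps)M$.

\subsection*{The network}

We build a directed graph whose edges are called \emph{wires}. Each wire has a \emph{pattern}, which is a binary word $\pi$. If $\pi$ has length $|\pi|$ and contains $\|\pi\|$ ones, its \emph{height} is
\[
d(\pi)=M-|\pi|+3\|\pi\|.
\]
Appending $0$ lowers the height by one. Appending $1$ raises it by two.

Start with $|V|^N$ source nodes, each emitting one wire with the empty pattern. A wire with $d(\pi)=0$ or $|\pi|=N$ ends at its own sink node. The wires of any other pattern $\pi$ are divided into groups of size $|V|$. Each group enters a new gadget node as its inputs $e_a$, $a\in V$. That node has outputs $e'_a$, $a\in V$, with pattern $\pi0$, and one extra output $e^*$ with pattern $\pi1$. The grouping is possible because there are $|V|^{N-\|\pi\|}$ wires with pattern $\pi$.

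All degrees are at most $2|V|+1$. By Lemma~\ref{l:lift}, pass to a connected component of a lift of girth greater than $2mM/\eps$. This exceeds $4N+5$. The component has at most $\Gamma^M$ sources, where $\Gamma$ does not depend on $M$. These sources are our messages.

Define a set of sources $S(e)$ for each wire, working forwards. The wire leaving a source $z$ has $S(e)=\{z\}$. At a gadget node,
\[
S(e'_a)=\bigcup_{b\in B_a}S(e_b),\qquad S(e^*)=\bigcup_{b\in V}S(e_b).
\]
The sets $S(e_b)$ at one node are disjoint, because of the girth.

Define a second set $D(e)$, working backwards. For a wire entering a sink, put $D(e)=S(e)$ if its height is zero, and $D(e)=\emptyset$ otherwise. At a gadget node, put
\[
D(e_a)=D(e'_a)\cup D(e^*).
\]
The interfering set of a source $z$ is $D_z=D(e)$, where $e$ is the wire leaving $z$. We will see below that $z\notin D_z$.

\subsection*{The converse}

Let $\psi$ be a channel function on the sources, with total value $\psi_{\max}$. Put $\Phi(e)=\psi(S(e)|D(e))$. At a gadget node, submodularity gives
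\[
\Phi(e_a)\le\Phi(e'_a)+\psi\big(S(e_a)\,\big|\,S(e'_a)\cup D(e^*)\big).
\]
By Lemma~\ref{l:channel}, the map $U\mapsto\psi(\bigcup_{b\in U}S(e_b)|D(e^*))$ is a channel function on $V$. Its total value is $\Phi(e^*)$. So \eqref{e:gadget} yields
\[
\avg_a\Phi(e_a)\le\avg_a\Phi(e'_a)+\theta\,\Phi(e^*).
\]
Writing $\Phi_\pi$ for the average over wires with pattern $\pi$, we get $\Phi_\pi\le\Phi_{\pi0}+\theta\Phi_{\pi1}$.

Iterate this inequality down to the sinks. A final pattern of height zero has $\Phi_\pi=0$. Every other final pattern has length $N$ and more than $\eps M$ ones. Since $N\le2M$,
\begin{equation}\label{e:exp}
\avg_z\psi(z|D_z)\le2^N\theta^{\eps M}\psi_{\max}\le2^{-M}\psi_{\max}.
\end{equation}

\subsection*{The $m$-linear function}

We turn the network into a glued system of rank $M$. A wire with pattern $\pi$ has \emph{stack ports} $q_1,\dots,q_{d(\pi)}$ of weight $1$. It also has \emph{pool ports} $p_j$ of weight $1+\eps$, one for each $j\in[N]$ except those $j\le|\pi|$ with $\pi_j=1$.

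At a sink, the rank of a set of ports is its weight. At a source $z$, represent the ports by disjoint intervals whose lengths are their weights, and use the length of the union as rank. This node has two points. The point $z$ covers all $M$ stack intervals. An auxiliary point $\bar z$ covers a part of the pool intervals of length $M$.

Consider a gadget node whose inputs have pattern $\pi$. Put $d=d(\pi)\ge1$ and $j=|\pi|+1$. Its rank function is the sum of three parts.
\begin{enumerate}
\item Each of $q_1,\dots,q_{d-1}$, and each pool port other than $p_j$, has one atom of the same weight. That port covers this atom on all wires at the node.
\item For each $a$, there is an atom of weight $1+\eps-\rho(B_a)\ge0$. It is covered by $p_j$ on $e_a$ and on $e'_a$.
\item The last part is $\min\{3,\rho(U)+\nu\}$. The port $q_d$ on $e_a$ contributes $a$ to $U$. The port $p_j$ on $e_a$ or on $e'_a$ contributes $B_a$ to $U$. The number $\nu$ counts the chosen ports among $q_d,q_{d+1},q_{d+2}$ on $e^*$.
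\end{enumerate}
This function is $m$-linear. By \eqref{e:normal} and $\rho(V)\le3$, every set of ports of one wire has rank equal to its weight. Apply Lemma~\ref{l:glue} with $\tau=\eps$.

\begin{lemma}\label{l:pool}
The pool ports at a source $z$ generate $D_z\cup\{\bar z\}$ within radius $2N+2$.
\end{lemma}

\begin{IEEEproof}
They clearly generate $\bar z$. The pool ports of an input $e_a$ generate all pool ports of $e'_a$ and of $e^*$. Following the recursion for $D_z$ forwards, we thus generate all pool ports on every wire of height zero that contributes to $D_z$.

Call a wire with pattern $\pi$ \emph{full} if all its stack ports, and all its pool ports $p_j$ with $j\le|\pi|$, have been generated. The wires just found are full, because they have no stack ports.

If $e'_a$ is full, then its port $p_j$ generates $q_d$ on each $e_b$ with $b\in B_a$. These inputs become full. If $e^*$ is full, then its last three stack ports generate $q_d$ on every input, so all inputs become full. A full wire leaving a source generates that source's message point. By induction, a full wire $e$ generates $S(e)$. The whole process moves at most $N+1$ steps forwards and $N+1$ steps backwards.
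\end{IEEEproof}

By Lemmas~\ref{l:glue}(c) and \ref{l:pool}, and since $4N+4\le5M$,
\[
h(D_z\cup\{\bar z\})\le(1+\eps)N-M+\eps(4N+4)\le10\eps M.
\]
On the other hand, $h(\{z,\bar z\})=M$ by Lemma~\ref{l:glue}(b). The polymatroid $f=M+h$ therefore satisfies
\[
f(z|D_z)\ge f(z|D_z\cup\{\bar z\})\ge(1-10\eps)M.
\]
In particular, $z\notin D_z$, so the problem is well defined.

Restrict $f$ to the message points and divide it by $(1-10\eps)M$. The result is $m$-linear, is at most $2/(1-10\eps)\le c$, and has increment at least $1$ at every receiver. Together with \eqref{e:exp}, this shows that the problem is a $(c,2^{-M})$-gadget with at most $\Gamma^M$ messages. \hfill$\blacksquare$

\end{document}
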